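# Projection onto hyperbolicity cones at the optimal rate: an interpolating dual Frank-Wolfe approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nagano, Lourenço and Takeda showed that a dual Frank-Wolfe method projects onto a hyperbolicity cone, and more generally minimizes a strongly convex function under a conic constraint, with error $O(1/\sqrt N)$ after $N$ Frank-Wolfe subproblems. We show that, for hyperbolicity cones, the same subproblems suffice for error $O(1/N)$ in the iterates and $O(1/N^2)$ in the objective value and the infeasibility. The constants are polynomial in the degree of the cone and independent of the dimension. Our method is randomized, works in exact arithmetic, and is never given the hyperbolic polynomial. It needs neither a bound on the dual solution nor an injective constraint map. We prove that these rates are optimal in $N$, and that $1/\sqrt N$ cannot be improved without a bound on the degree. When the polynomial is available, a deterministic variant attains the same rates with only polylogarithmic dependence on the degree.

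## 1 Introduction

Hyperbolicity cones [5] include the polyhedral, second-order and positive semidefinite cones. No formula is known for projecting onto a general one. Nagano, Lourenço and Takeda [15] therefore studied projection numerically, as a case of the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad Tx+b\in\mathcal K, \tag{P}$$

where $f:\mathbb R^n\to\mathbb R$ is $\mu$-strongly convex, $T$ is linear, and $\mathcal K\subseteq\mathbb R^m$ is a regular (closed, convex, pointed and full-dimensional) cone.

They apply the Frank-Wolfe (FW) method to the dual of (P). The cone then enters only through the FW subproblem, which they solve with a minimum eigenvalue and a conjugate vector [15, Theorem 4.3]. If $T$ is injective and a bound $c_D$ on a dual solution is known, their convergence theorem [15, Theorem 4.8 and Corollary 4.9] gives, after $N$ subproblems,

$$\|x_N-x_{\rm opt}\|=O(1/\sqrt N),\qquad f(x_N)-f(x_{\rm opt})=O(1/\sqrt N). \tag{1.1}$$

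The proof of (1.1) does not use hyperbolicity, which suggests the following question.

> Can the same subproblems give a better dimension-free rate when $\mathcal K$ is a hyperbolicity cone of degree $d$?

The answer is yes, and the best rate is $1/N$. Our contributions are as follows.

- We show that $d^2+1$ FW subproblems along a suitable line determine *all* the eigenvalues of a point on that line, and their gradients, with respect to one irreducible factor of the unknown hyperbolic polynomial (Theorem 4.3).
- Our main result is a dual FW method which, after $N$ subproblems, has error $O(d^{5/2}/N)$ in the iterates and $O(d^5/N^2)$ in the objective value and the infeasibility (Theorem 4.6 and Corollary 4.7). It requires neither $c_D$ nor the injectivity of $T$.
- If the polynomial and $c_D$ are given, $N$ evaluations of the gradient of the polynomial give error $O(\log^2 d/N)$, with no eigenvalue computations (Theorem 4.8).
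- Every method that uses $N$ subproblems, randomized or not, has worst-case error $\Omega(\sqrt{\min(d,N)}/N)$ (Theorem 5.1).

### 1.1 Related works

The rate (1.1) comes from the $O(1/N)$ bound on the FW objective value, which is tight in high dimension [9]. Faster rates are known under geometric conditions on the feasible set, such as strong convexity or local sharpness; see [6, 19] and their references. We impose no such condition. Cutting-plane methods converge linearly with a linear minimization oracle, but their oracle counts grow with the dimension [7]. Interior point methods [11] need the polynomial and solve Newton systems.

The closest black-box results are those of Zhang and Sra [24] and Lin and Zhang [13], for functions with finitely many unknown pieces of bounded curvature. Minimum eigenvalue functions fall outside that class already for second-order cones. We know of no earlier dimension-free improvement of the exponent in (1.1), in terms of FW subproblems, for general hyperbolicity cones of fixed degree.

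When the polynomial $p$ is known, Renegar [20] smooths the minimum eigenvalue. One gradient of his smoothing uses all the eigenvalues and up to $d$ gradients of $p$. Combining it with Nesterov's techniques [17] routinely gives error $O(d\sqrt{\log d}/N)$ after $N$ evaluations. The novelty of Theorem 4.8 is therefore its dependence on $d$.

Several of our tools are borrowed. Smoothing by Schatten norms is due to Nesterov [18], and similar potentials appear in online learning [3]. Our outer iteration is an accelerated penalty scheme in the spirit of [17, 21]. Following a factor of a polynomial along plane sections goes back to Kaltofen and Trager [10], who assume that the polynomial can be evaluated. Louis and Vempala [14] used high-order differences to find the extreme root of a univariate real-rooted polynomial. The lower bound combines Krylov-space arguments [16], a splitting among components as for finite sums [23], and a reduction of adaptive queries to block Krylov data as in [4].

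### 1.2 Outline of this work

Section 2 fixes the notation and the oracle. Section 3 constructs a smooth penalty function, and Section 4 presents the algorithms. Section 5 proves the lower bound, and Section 6 lists some open questions. Three auxiliary proofs are in Appendix A.

## 2 Preliminaries

All spaces are Euclidean, $\mathbb B$ is the closed unit ball, and $\|T\|$ is the operator norm.

### 2.1 Hyperbolic polynomials

Let $p$ be a homogeneous polynomial on $\mathbb R^m$ with $p(e)=1$. It is *hyperbolic along $e$* if $t\mapsto p(z-te)$ is real-rooted for every $z$. The roots $\lambda_j(z)$ are the *eigenvalues* of $z$. The *hyperbolicity cone* $\Lambda(p,e)=\{z\mid\lambda_{\min}(z)\ge0\}$ is closed and convex [5].

Repeated factors do not affect the cone, so we write $p=p_1\cdots p_r$, with distinct factors that are irreducible over $\mathbb R$ and satisfy $p_i(e)=1$. Each $p_i$ is hyperbolic along $e$. We denote its degree by $d_i$.

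**Theorem 2.1** ([8, 12]). *Given a hyperbolic polynomial of degree $D$ and points $z,v$, there are real symmetric $D\times D$ matrices $X,Y$ such that $\alpha z+\beta v$ and $\alpha X+\beta Y$ have the same eigenvalues for all $\alpha,\beta\in\mathbb R$.*

### 2.2 The dual problem and the FW oracle

Write $\mathcal Ax:=Tx+b$. The dual of (P) is

$$\min_{y\in\mathcal K^*}\ h(y):=f^*(T^*y)+\langle b,y\rangle. \tag{D}$$

As in [15], we access $f$ through the map $x(y):=\nabla f^*(T^*y)$. The following assumption holds throughout.

**Assumption 1.** The cone $\mathcal K=\Lambda(p,e)$ is regular, $\deg p\le d$ for an integer $d\ge2$, and $e+\mathbb B\subseteq\mathcal K$. Moreover, $T\ne0$ and (D) has an optimal solution $y_{\rm opt}$.

The inclusion $e+\mathbb B\subseteq\mathcal K$ only fixes the scale of $e$. We define

$$c:=\langle e,y_{\rm opt}\rangle,\qquad L:=\|T\|^2/\mu,\qquad \nu(z):=\max(0,-\lambda_{\min}(z)).$$

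The constant $c_D$ of [15] is an upper bound on $c$. The function $\nu$ is sublinear and measures infeasibility. Since $\|z\|e\pm z$ and $z+\nu(z)e$ lie in $\mathcal K$, we have

$$|\lambda_j(z)|\le\|z\|,\qquad \|y\|\le\langle e,y\rangle,\qquad \langle y,z\rangle\ge-\langle e,y\rangle\,\nu(z)\qquad(y\in\mathcal K^*). \tag{2.1}$$

An *oracle call at $z$* returns an arbitrary solution of the FW subproblem

$$\min\{\langle z,s\rangle\mid s\in\mathcal K^*,\ \langle e,s\rangle\le1\}. \tag{2.2}$$

The optimal value is $-\nu(z)$ [15, Theorem 4.3]. Hence every answer is a supergradient of $-\nu$ at $z$.

The point $x(y)$ minimizes $f(x)-\langle y,\mathcal Ax\rangle$, with value $-h(y)$. Strong convexity gives

$$f(x)-\langle y,\mathcal Ax\rangle\ge-h(y)+\tfrac\mu2\|x-x(y)\|^2 \tag{2.3}$$

and $\|T(x(y)-x(y'))\|\le L\|y-y'\|$. The optimality conditions for (D) say that $\mathcal Ax(y_{\rm opt})$ belongs to $\mathcal K$ and is orthogonal to $y_{\rm opt}$. Thus $x_{\rm opt}=x(y_{\rm opt})$ solves (P), and the optimal values satisfy $f_{\rm opt}=-h_{\rm opt}$.

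The next estimates are standard; compare [2].

**Lemma 2.2.** *For $x\in\mathbb R^n$ and $y\in\mathcal K^*$:*

1. $\frac\mu2\|x(y)-x_{\rm opt}\|^2\le h(y)-h_{\rm opt}$;
2. $\frac\mu2\|x-x_{\rm opt}\|^2\le f(x)-f_{\rm opt}+c\,\nu(\mathcal Ax)$;
3. $\nu(\mathcal Ax(0))\le Lc$.

*Proof.* For item 1, take $x=x_{\rm opt}$ in (2.3). For item 2, take $y=y_{\rm opt}$ and use (2.1). Finally, $\nu(\mathcal Ax(0))\le\|T(x(0)-x_{\rm opt})\|\le L\|y_{\rm opt}\|\le Lc$. ∎

## 3 A smooth substitute for the squared distance function

Our method discovers the factors of $p$ one at a time. We therefore need a penalty function for each set of factors, and it should not increase when a factor is added.

For $I\subseteq\{1,\dots,r\}$, let $p_I:=\prod_{i\in I}p_i$. Let $D_I$ be its degree and $\lambda^I_j(z)$ its eigenvalues. With $t_-:=\max(0,-t)$, define

$$\nu_I(z):=\max_j\lambda^I_j(z)_-,\qquad \Psi_I(z):=\frac12\Big(2^{-D_I}\sum_j\big(\lambda^I_j(z)_-\big)^d\Big)^{2/d}.$$

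Both functions are zero if $I=\emptyset$.

**Proposition 3.1** (Properties of the penalty).

1. *$\Psi_I$ is convex and has a $d$-Lipschitz gradient.*
2. *$-\nabla\Psi_I(z)\in\mathcal K^*$. In particular, $\Psi_I(z+v)\le\Psi_I(z)$ for $v\in\mathcal K$.*
3. *$\Psi_I(z)\ge\nu_I(z)^2/8$.*
4. *If $\nu_I(z)=\nu(z)$ and $I\subseteq I'$, then $\Psi_{I'}(z)\le\Psi_I(z)$.*

*Proof.* **Item 1.** Let $\|\cdot\|_d$ be the Schatten $d$-norm, and let $\delta(X)$ be the distance in this norm from $X$ to the positive semidefinite cone. If $P\succeq0$, then $\lambda_j(X-P)\le\lambda_j(X)$. Therefore $\delta(X)^d=\sum_j(\lambda_j(X)_-)^d$, and the distance is attained at the positive part $X_+$.

Given $z,v$, apply Theorem 2.1 to $p_I$. Then

$$\Psi_I(z+\beta v)=\tfrac12\,4^{-D_I/d}\,\delta(X+\beta Y)^2,$$

which is convex in $\beta$. For $d\ge2$, the inequality of Ball, Carlen and Lieb [1, Theorem 1] gives

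$$\|U+Y\|_d^2+\|U-Y\|_d^2\le2\|U\|_d^2+2(d-1)\|Y\|_d^2.$$

Take $U=X-X_+$. We have $\delta(X\pm Y)\le\|U\pm Y\|_d$, and (2.1) gives $\|Y\|_d^d\le D_I\|v\|^d\le2^{D_I}\|v\|^d$. Hence

$$\Psi_I(z+v)+\Psi_I(z-v)\le2\Psi_I(z)+d\|v\|^2.$$

So both $\Psi_I$ and $\frac d2\|\cdot\|^2-\Psi_I$ are convex, which proves the item.

**Item 2.** The function $\Psi_I$ vanishes on $\mathcal K$. For $v\in\mathcal K$ and $\beta>0$, convexity gives $0\ge\Psi_I(z)+\langle\nabla\Psi_I(z),\beta v-z\rangle$. Let $\beta\to\infty$.

**Item 3.** This follows from $D_I\le d$.

**Item 4.** Each of the $D_{I'}-D_I$ new terms of the sum is at most $\nu(z)^d=\nu_I(z)^d$. The sum therefore grows by a factor of at most $1+D_{I'}-D_I\le2^{D_{I'}-D_I}$. ∎

If the eigenvalues of $z$ are simple and $\nu_I(z)>0$, then

$$-\nabla\Psi_I(z)=4^{-D_I/d}\Big(\sum_j(\lambda^I_j(z)_-)^d\Big)^{2/d-1}\sum_j(\lambda^I_j(z)_-)^{d-1}\,\nabla\lambda^I_j(z). \tag{3.1}$$

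If $\nu_I(z)=0$, the gradient is zero.

## 4 An accelerated FW algorithm over hyperbolicity cones

We will replace the usual FW direction by a multiple of (3.1). It belongs to $\mathcal K^*$, and it turns out to be a linear combination of oracle answers, possibly with negative coefficients.

### 4.1 Three obstacles to acceleration

#### Issue 1: The oracle reveals only the smallest eigenvalue

Let $Z$ be the zero set of

$$p(z)\prod_{j<l}(\lambda_j(z)-\lambda_l(z))^2.$$

The product is the discriminant in $t$ of the squarefree polynomial $p(z-te)$. Hence $Z$ is the zero set of a nonzero polynomial of degree at most $d^2$.

**Definition 4.1.** An *anchor* is a pair $(a,\rho)$, with $a\notin\mathcal K$ and $\rho>0$, such that the open ball of radius $\rho$ around $a$ does not meet $Z$.

On this ball the eigenvalues are simple, nonzero and analytic. By connectedness, $\lambda_{\min}$ is negative on the whole ball and comes from one fixed factor $p_i$. We say that the anchor *belongs to* $p_i$. At every point $z$ of the ball, the oracle must return $s=\nabla\lambda_{\min}(z)$, and $\langle z,s\rangle=\lambda_{\min}(z)$.

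We need the following form of Bertini's theorem.

**Lemma 4.2.** *Let $a\notin Z$. For almost every $z$, the polynomial $H(\tau,t):=p_i(a+\tau(z-a)-te)$ is irreducible in $\mathbb R[\tau,t]$.*

*Proof.* See Appendix A.1. ∎

**Theorem 4.3** (All eigenvalues from FW subproblems). *Suppose that we are given an anchor $(a,\rho)$ belonging to an unknown factor $p_i$.*

1. *With probability one, $d^2+1$ oracle calls determine $d_i$.*
2. *Once $d_i$ is known, for almost every $z$, $d_i^2+1$ oracle calls determine all the eigenvalues of $z$ with respect to $p_i$, and their gradients.*

*Proof.* Let $z\notin Z$ be such that $H$ is irreducible. Choose distinct numbers $\tau_l$ with $|\tau_l|\,\|z-a\|<\rho$, and call the oracle at the points $a+\tau_l(z-a)$. We obtain their minimum eigenvalues $t_l$ and the gradients $s_l$. The distinct points $(\tau_l,t_l)$ lie on the curve $H=0$, which has degree $d_i$. By Bézout's theorem,

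$$\text{a polynomial of degree at most }D\text{ that vanishes at more than }Dd_i\text{ of these points is divisible by }H. \tag{4.1}$$

**Item 1.** Draw $z$ from a Gaussian distribution and use $d^2+1$ points. By (4.1), $d_i$ is the least degree of a nonzero polynomial vanishing at all of them.

**Item 2.** Use $d_i^2+1$ points. By (4.1), $H$ is the only polynomial of degree at most $d_i$ that vanishes at them and has coefficient $(-1)^{d_i}$ at $t^{d_i}$. So we find $H$ by solving a linear system.

Now let $V(\tau,t):=\nabla p_i(a+\tau(z-a)-te)$. Implicit differentiation shows that a simple eigenvalue $t$ of the point $a+\tau(z-a)$ has gradient

$$-V(\tau,t)/\partial_tH(\tau,t). \tag{4.2}$$

We therefore know the vectors $V(\tau_l,t_l)=-\partial_tH(\tau_l,t_l)\,s_l$. The components of $V$ have degree less than $d_i$, so by (4.1) these values determine $V$ through a second linear system.

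The eigenvalues of $z$ are the roots of $H(1,\cdot)$. They are simple, and their gradients are given by (4.2) with $\tau=1$. ∎

We have $\sum_i(d_i^2+1)\le(\sum_id_i)^2+1$. Thus, given one anchor for each $i\in I$, at most $d^2+1$ calls yield $\nu_I(z)$ and $\nabla\Psi_I(z)$ at almost every $z$.

#### Issue 2: Finding anchors

Suppose that $\nu(u)>\nu_I(u)$. Then $u\notin\mathcal K$, and its minimum eigenvalue comes from a factor outside $I$. So $u$ provides an anchor for a new factor, once we have a positive lower bound on its distance to $Z$. A random perturbation supplies that bound.

**Lemma 4.4.** *For every $\zeta>0$ there is $\varrho(\zeta)>0$, depending only on $m,d,\zeta$, with the following property. If $P\ne0$ is a polynomial of degree at most $d^2$ on $\mathbb R^m$ and $u$ is uniform in a ball of radius $\eta$, then*

$$\Pr\big[\operatorname{dist}(u,P^{-1}(0))<\varrho(\zeta)\eta\big]\le\zeta.$$

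*Proof.* See Appendix A.2. Quantitative estimates are in [22]. ∎

This radius affects where the oracle is called, but not how often.

#### Issue 3: Where to evaluate the penalty

We keep a weighted sum $u$ of the past constraint values, and evaluate the penalty at a prediction $w$ of the next sum. Put $A_k:=k(k+1)/2$.

**Lemma 4.5** (One step). *Let $k\ge2$ and $x_{k-1}=x(y_{k-1})$. Given $u,\xi\in\mathbb R^m$, define*

$$\begin{gathered}
w=u+k\mathcal Ax_{k-1}+\xi,\qquad s_k=-\nabla\Phi(w),\\
y_k=y_{k-1}+\tfrac2{k+1}(s_k-y_{k-1}),\qquad x_k=x(y_k),\qquad \hat u=u+k\mathcal Ax_k.
\end{gathered} \tag{4.3}$$

*Suppose that $\Phi$ is convex and differentiable on an open convex set containing $u,w,\hat u$, and that $\nabla\Phi$ is $\frac1{8L}$-Lipschitz on the segment $[w,\hat u]$. Then*

$$A_kh(y_k)+kf(x_k)+\Phi(\hat u)\le A_{k-1}h(y_{k-1})+\Phi(u)+\frac{\|\xi\|^2}{8L}.$$

*Proof.* We have $\hat u-w=kT(x_k-x_{k-1})-\xi$. Smoothness and convexity at $w$ give

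$$\begin{aligned}
\Phi(\hat u)-\Phi(u)&\le\langle\nabla\Phi(w),\hat u-u\rangle+\frac{\|\hat u-w\|^2}{16L}\\
&\le-k\langle s_k,\mathcal Ax_k\rangle+\frac{\mu k^2}8\|x_k-x_{k-1}\|^2+\frac{\|\xi\|^2}{8L}.
\end{aligned}$$

Since $A_ky_k=A_{k-1}y_{k-1}+ks_k$, inequality (2.3) gives

$$\begin{aligned}
A_kh(y_k)+kf(x_k)&=k\langle s_k,\mathcal Ax_k\rangle-A_{k-1}\big(f(x_k)-\langle y_{k-1},\mathcal Ax_k\rangle\big)\\
&\le k\langle s_k,\mathcal Ax_k\rangle+A_{k-1}h(y_{k-1})-\frac{\mu A_{k-1}}2\|x_k-x_{k-1}\|^2.
\end{aligned}$$

Add the two inequalities and use $A_{k-1}\ge k^2/4$. ∎

### 4.2 The method and its convergence analysis

The method receives $e$ (scaled as in Assumption 1), $d$, $L$, and a failure probability $\zeta\in(0,1)$. It represents $I$ by storing one anchor and one degree for each element.

**Algorithm 1** (Interpolating dual FW method).

Set $y_1=0$, $x_1=x(0)$, $u_1=0$, $I=\emptyset$ and $\nu_1=\nu(\mathcal Ax_1)$. If $\nu_1=0$, then $x_1$ and $y_1$ are optimal and we stop. Otherwise, for $k=2,3,\dots$, put

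$$\eta_k=\frac{\nu_1}{(1+\|e\|)k^2},\qquad \rho_k=\eta_k\,\varrho\Big(\frac{\zeta}{(d+1)k^2}\Big),$$

and perform the following steps.

1. Draw $\xi_k,\xi'_k$ independently and uniformly from $\eta_k(e+\mathbb B)$.
2. Perform (4.3) with $\Phi=\Psi_I/(8dL)$, $u=u_{k-1}$ and $\xi=\xi_k$. Compute $\nabla\Psi_I(w)$ by Theorem 4.3.
3. Set $u_k=\hat u+\xi'_k$. Compute $\nu_I(u_k)$ by Theorem 4.3, and $\nu(u_k)$ by one oracle call.
4. If $\nu_I(u_k)=\nu(u_k)$, accept the iteration. Otherwise, store $(u_k,\rho_k)$ as an anchor, find the degree of its factor, add that factor to $I$, and return to step 1 with the same $k$.

Below, $x_k,y_k,u_k$ denote the accepted values, and $\bar x_k:=A_k^{-1}\sum_{j=1}^kjx_j$.

**Theorem 4.6** (Rate of convergence). *With probability at least $1-\zeta$, the following holds for all $k$. Algorithm 1 completes iteration $k$ within $3d^2k+4d^3$ oracle calls, $y_k\in\mathcal K^*$, and*

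$$\|x_k-x_{\rm opt}\|\le\frac{9\sqrt d\,\|T\|\,c}{\mu k},\qquad h(y_k)-h_{\rm opt}\le\frac{34\,dLc^2}{k^2},$$

$$|f(\bar x_k)-f_{\rm opt}|\le\frac{132\,dLc^2}{k^2},\qquad \nu(T\bar x_k+b)\le\frac{132\,dLc}{k^2}.$$

*Proof.* We may assume $\nu_1>0$. By Lemma 2.2, $\nu_1\le Lc$, so $c>0$. Note that $\xi_k$ and $\xi'_k$ lie in $\mathcal K$ and have norm at most $\nu_1/k^2$.

**The method is well defined.** Call one pass through steps 1–4 an *attempt*. Suppose that all the pairs stored before an attempt are anchors. Conditionally on the past, each of $w$ and $u_k$ has a density, so Theorem 4.3 applies to both almost surely.

By Lemma 4.4, $\operatorname{dist}(u_k,Z)\ge\rho_k$ except with probability $\zeta/((d+1)k^2)$. When this inequality holds, a rejected attempt stores an anchor belonging to a new factor. That can happen at most $d$ times in the whole run. Up to the first failure there are thus at most $d+1$ attempts for each $k$, and the probability of any failure is at most $\zeta\sum_{k\ge2}k^{-2}<\zeta$. Assume from now on that no failure occurs.

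**Number of calls.** An attempt costs at most $2d^2+3$ calls, and a rejection costs another $d^2+1$. Since $d\ge2$, the total is at most

$$1+(k-1+d)(2d^2+3)+d(d^2+1)\le3d^2k+4d^3.$$

**A potential.** Proposition 3.1(2) gives $y_k\in\mathcal K^*$. Let $I_k$ be the set in use when iteration $k$ is accepted, with $I_1=\emptyset$. Then $\nu_{I_k}(u_k)=\nu(u_k)$ for every $k\ge1$. Define

$$E_k:=A_kh(y_k)+\sum_{j=1}^kjf(x_j)+\frac{\Psi_{I_k}(u_k)}{8dL}.$$

We have $E_1=0$. Items 4 and 2 of Proposition 3.1 give

$$\Psi_{I_k}(u_{k-1})\le\Psi_{I_{k-1}}(u_{k-1}),\qquad \Psi_{I_k}(u_k)\le\Psi_{I_k}(\hat u).$$

Lemma 4.5 now yields $E_k\le E_{k-1}+Lc^2/(8k^4)$. As $\sum_{k\ge2}k^{-4}<1/12$, we get $E_k\le Lc^2/96$.

**The rates.** Write $\nu(u_k)=\theta\,dLc$. By the convexity of $f$ and Proposition 3.1(3),

$$A_k\big(h(y_k)-h_{\rm opt}\big)+A_k\big(f(\bar x_k)-f_{\rm opt}\big)+\frac{\theta^2}{64}\,dLc^2\le\frac{Lc^2}{96}. \tag{4.4}$$

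Also $A_k\mathcal A\bar x_k=u_k+\mathcal Ax_1-\sum_{j=2}^k\xi'_j$, so

$$A_k\,\nu(\mathcal A\bar x_k)\le\theta\,dLc+\tfrac{\pi^2}6Lc. \tag{4.5}$$

Lemma 2.2(2) gives $f(\bar x_k)-f_{\rm opt}\ge-c\,\nu(\mathcal A\bar x_k)$. Insert this and (4.5) into (4.4). Since $\pi^2/6+1/96\le d$, we obtain

$$0\le A_k\big(h(y_k)-h_{\rm opt}\big)\le\Big(1+\theta-\frac{\theta^2}{64}\Big)dLc^2\le17\,dLc^2.$$

This proves the bound on $h(y_k)$, and Lemma 2.2(1) gives the bound on $x_k$. It also forces $\theta\le65$. Then (4.5) gives the bound on the infeasibility, and hence the lower bound on $f(\bar x_k)-f_{\rm opt}$. The upper bound follows from (4.4). ∎

**Corollary 4.7** (Rate in terms of subproblems). *Let $N\ge8d^3$. With probability at least $1-\zeta$, Algorithm 1 finds within $N$ oracle calls a point $\hat x$ with*

$$\|\hat x-x_{\rm opt}\|\le\frac{81\,d^{5/2}\,\|T\|\,c}{\mu N}.$$

*It also finds a point with objective error $O(d^5Lc^2/N^2)$ and infeasibility $O(d^5Lc/N^2)$. For the projection of a point $x_0$ onto $\mathcal K$,*

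$$\|\hat x-P_{\mathcal K}(x_0)\|\le\frac{81\,d^{5/2}\,\|e\|}{N}\operatorname{dist}(x_0,\mathcal K).$$

*Proof.* Take $k=\lfloor N/(6d^2)\rfloor\ge N/(9d^2)$ in Theorem 4.6. For the projection, $f(x)=\frac12\|x-x_0\|^2$, $T$ is the identity and $b=0$. Then $y_{\rm opt}=P_{\mathcal K}(x_0)-x_0$, so $c\le\|e\|\operatorname{dist}(x_0,\mathcal K)$. ∎

### 4.3 Practical considerations

Theorem 4.3 extrapolates from a short segment, and we make no claim about its stability under rounding. If $p$ can be evaluated, (3.1) can be computed directly. In that case we can go further and avoid the eigenvalues altogether. Here $p$ need not be squarefree.

Suppose, as in [15], that a positive number $c_D\ge c$ is known. Put

$$q:=\lceil\log_{4/3}(4d)\rceil,\qquad \sigma:=1600\,q^2Lc_D.$$

Let $\chi$ be the sum of $q$ independent uniform variables on $[0,\sigma/q]$. For $t>-\sigma$, define

$$\phi(t):=\kappa\,\mathbb E\,(t+\sigma+\chi)^{-q},$$

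where $\kappa$ is chosen so that $\phi(-\sigma/2)=4c_D\sigma$. The integral formula for the $q$-th difference of the logarithm shows that, on $\Omega:=\{z\mid\lambda_{\min}(z)>-\sigma\}$,

$$\Phi(z):=\sum_j\phi(\lambda_j(z))=\frac{\kappa\,(q/\sigma)^q}{(q-1)!}\sum_{l=0}^q(-1)^{l+1}\binom ql\log p\Big(z+\sigma\big(1+\tfrac lq\big)e\Big). \tag{4.6}$$

Euler's identity recovers $p$ from $\nabla p$. So $\nabla\Phi$ costs $q+1$ evaluations of $\nabla p$, all at interior points of $\mathcal K$.

**Theorem 4.8** (Logarithmically many evaluations per step). *Start from $y_1=0$, $x_1=x(0)$, $u_1=0$. For $k\ge2$, perform (4.3) with the function (4.6), $u=u_{k-1}$ and $\xi=0$, and set $u_k=\hat u$. Then every step is well defined, and*

$$\|x_k-x_{\rm opt}\|\le\frac{139\,q\,\|T\|\,c_D}{\mu k},\qquad |f(\bar x_k)-f_{\rm opt}|\le\frac{4c_D\sigma}{k^2},\qquad \nu(\mathcal A\bar x_k)\le\frac{4\sigma}{k^2}.$$

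*Proof.* Given $z\in\Omega$ and $v$, take $X,Y$ from Theorem 2.1, with $X$ diagonal. The standard formulas for the derivatives of a trace function give

$$D\Phi(z)[v]=\sum_j\phi'(\lambda_j)Y_{jj},\qquad D^2\Phi(z)[v,v]=\sum_{j,l}\gamma_{jl}Y_{jl}^2,$$

where $\gamma_{jl}$ is the mean of $\phi''$ between $\lambda_j$ and $\lambda_l$. Since $\phi'<0$, we have $-\nabla\Phi(z)\in\mathcal K^*$. Since $\phi''$ is positive and convex, $0\le\gamma_{jl}\le\frac12(\phi''(\lambda_j)+\phi''(\lambda_l))$. Also $\|Y\|\le\|v\|$. Therefore $\Phi$ is convex, and

$$\|\nabla\Phi(z)\|\le\frac{q\,\Phi(z)}{\lambda_{\min}(z)+\sigma},\qquad \|\nabla^2\Phi(z)\|\le\frac{q(q+1)\,\Phi(z)}{(\lambda_{\min}(z)+\sigma)^2}. \tag{4.7}$$

We prove by induction that

$$u_k\in\Omega,\quad y_k\in\mathcal K^*,\quad \|y_k\|\le24qc_D,\quad A_kh(y_k)+\sum_{j\le k}jf(x_j)+\Phi(u_k)\le c_D\sigma. \tag{4.8}$$

For $k=1$ this holds because $\Phi(0)\le d(3/4)^q\phi(-\sigma/2)\le c_D\sigma$.

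Whenever (4.8) holds, $A_k\nu(\mathcal A\bar x_k)\le\nu(u_k)+Lc\le2\sigma$. Together with Lemma 2.2(2), this gives $A_k|f(\bar x_k)-f_{\rm opt}|\le2c_D\sigma$ and

$$A_k\big(h(y_k)-h_{\rm opt}\big)+\Phi(u_k)\le3c_D\sigma. \tag{4.9}$$

By Lemma 2.2(1), these estimates imply the theorem.

Now assume (4.8) at index $k-1$, and let $z=u_{k-1}+k\mathcal Ax_{\rm opt}$. As $\mathcal Ax_{\rm opt}\in\mathcal K$, (4.9) gives $\Phi(z)\le3c_D\sigma$. Hence $\lambda_{\min}(z)>-\sigma/2$.

Let $B$ be the ball around $z$ of radius $\sigma/(4q)=400qLc_D$. The ordered eigenvalues are 1-Lipschitz, by Theorem 2.1 and Weyl's inequality. On $B$ we therefore have $\lambda_{\min}+\sigma\ge\sigma/4$ and $\Phi\le(1-\frac1{2q})^{-q}\Phi(z)\le6c_D\sigma$. By (4.7), on $B$,

$$\|\nabla\Phi\|\le24qc_D,\qquad \|\nabla^2\Phi\|\le192q^2c_D/\sigma\le1/(8L).$$

By (4.9) and Lemma 2.2(1),

$$\|w-z\|=k\|T(x_{k-1}-x_{\rm opt})\|\le\sqrt{24Lc_D\sigma}\le196\,qLc_D.$$

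So $w\in B$, which gives $s_k\in\mathcal K^*$ and $\|s_k\|\le24qc_D$. The same then holds for $y_k$. Next,

$$\|u_k-w\|\le kL\|y_k-y_{k-1}\|\le96\,qLc_D,$$

so $u_k\in B$ as well. Lemma 4.5 applies and completes the induction. ∎

## 5 Lower bounds

The next theorem allows arbitrary query points, randomization and unlimited exact computation.

**Theorem 5.1** (Optimality). *Let $d\ge2$, $N\ge1$ and $r=\min(\lfloor d/2\rfloor,N)$. Consider a randomized method that makes at most $N$ oracle calls and returns $\hat x$. There is a projection problem satisfying Assumption 1, with $c>0$, and an oracle for it, such that with probability at least $9/10$,*

$$\|\hat x-x_{\rm opt}\|\ge\frac{\sqrt r\,c}{161\,N}.$$

*This holds even if the method is given $c$. For $d=2$ it also holds when the calls are evaluations of $p$ and $\nabla p$ at real points.*

For fixed $d$, the rate $1/N$ of Corollary 4.7 is thus optimal. By Lemma 2.2(2), so is the joint rate $1/N^2$ for objective error and infeasibility. Theorem 4.8 is optimal up to a factor $O(\log^2d)$. Taking $d=2N$ shows that the rate for the iterates in (1.1) cannot be improved uniformly over all regular cones.

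We first describe one block of the hard instance. Put $j=\lfloor2N/r\rfloor$ and $\ell=2j+2$, so that $\ell\le6N/r$. Let $G$ be the Laplacian of the path on $\ell$ vertices, and let $\mathbf e_1$ denote a first coordinate vector. Define

$$J=\tfrac15(G+\ell^{-2}\mathrm{Id}),\qquad \beta=5\ell^2,\qquad v=(\mathrm{Id}+\beta J)^{-1}\mathbf e_1.$$

Note that $0\prec J\preceq\mathrm{Id}$.

**Lemma 5.2.** *Every entry of $v$ lies in $[\frac1{3\ell},\frac1\ell]$.*

*Proof.* Summing rows of $(2\,\mathrm{Id}+\ell^2G)v=\mathbf e_1$ gives

$$\sum_lv_l=\tfrac12,\qquad \ell^2(v_l-v_{l+1})=2\sum_{l'>l}v_{l'}\quad(1\le l<\ell).$$

By backward induction all entries have the sign of $v_\ell$, so they are positive and decreasing. Hence $v_\ell\le\frac1{2\ell}$ and $v_l-v_{l+1}\le(\ell-l)/\ell^3$. Summing gives $v_1\le1/\ell$. Finally,

$$\tfrac12=\ell v_\ell+\sum_{l<\ell}l\,(v_l-v_{l+1})\le\ell v_\ell+\tfrac16.\qquad∎$$

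For a large integer $M$, let $g_0=\mathbf e_1\otimes\mathbf e_1\in\mathbb R^{\ell M}$ and $W=O(J\otimes\mathrm{Id}_M)O^\top$. Here $O$ is uniformly distributed among the orthogonal matrices that fix $g_0$.

**Lemma 5.3.** *Suppose that a deterministic procedure makes at most $j$ adaptive matrix-vector products with $W$ and returns $z$. Then*

$$\Pr\Big[\|z-(\mathrm{Id}+\beta W)^{-1}g_0\|^2<\frac1{36\ell}\Big]\le\varepsilon_M,$$

*where $\varepsilon_M$ does not depend on the procedure and tends to $0$ as $M\to\infty$.*

*Proof.* See Appendix A.3. ∎

*Proof of Theorem 5.1.* **The instance.** Take independent copies $W_1,\dots,W_r$ of $W$, and write $|z|_i=\sqrt{z^\top W_iz}$. Let

$$\mathcal K=\{(t,z_1,\dots,z_r)\mid t\ge|z_i|_i\text{ for all }i\},\qquad e=(\sqrt2,0,\dots,0).$$

This is the regular hyperbolicity cone of $p=\prod_i\frac12(t^2-|z_i|_i^2)$, which has degree $2r\le d$. It contains $e+\mathbb B$.

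Put $t_*=\sqrt{v^\top Jv}$ and $z_i^*=(\mathrm{Id}+\beta W_i)^{-1}g_0$, so that $|z_i^*|_i=t_*$. We project the point $x_0=((1-r\beta)t_*,g_0,\dots,g_0)$. Consider

$$x_{\rm opt}=(t_*,z_1^*,\dots,z_r^*),\qquad y_{\rm opt}=x_{\rm opt}-x_0=\beta\,(rt_*,-W_1z_1^*,\dots,-W_rz_r^*).$$

The first vector is in $\mathcal K$. The second is in $\mathcal K^*$ by the Cauchy-Schwarz inequality, and the two are orthogonal. So they are the primal and dual solutions. As $\beta t_*^2\le v^\top(\mathrm{Id}+\beta J)v=v_1\le1/\ell$,

$$c^2=2r^2\beta^2t_*^2\le10\,r^2\ell. \tag{5.1}$$

Neither $x_0$ nor $c$ depends on the random matrices.

**The oracle.** At $(t,z_1,\dots,z_r)$, select the first index $i$ that maximizes $|z_i|_i$. If $t\ge|z_i|_i$, return $0$. Otherwise return

$$2^{-1/2}\,(1,0,\dots,-W_iz_i/|z_i|_i,\dots,0),$$

with $0/0=0$. This solves (2.2). Once $i$ is given, the answer requires only one product with $W_i$. When $r=1$, the same is true of $p$ and $\nabla p$.

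**The error.** Fix the random choices of the method. For each sequence in $\{1,\dots,r\}^N$, consider the run in which the oracle is forced to use those indices. We extend the method arbitrarily to inconsistent answers.

If $i$ occurs at most $j$ times in the sequence, then Lemma 5.3 applies to the $i$-th block of the output, conditionally on the other matrices. By a union bound, with probability at least $1-r^{N+1}\varepsilon_M$, every such block in every forced run has squared error at least $1/(36\ell)$.

The true run is one of the forced runs, and at least $r/2$ indices occur at most $j$ times in it. Using (5.1) and $\ell\le6N/r$, we obtain

$$\|\hat x-x_{\rm opt}\|^2\ge\frac r{72\ell}\ge\frac{c^2}{720\,r\ell^2}\ge\frac{r\,c^2}{161^2N^2}.$$

Choose $M$ with $r^{N+1}\varepsilon_M\le1/10$. By Fubini's theorem, some fixed $W_1,\dots,W_r$ have the required property. ∎

## 6 Conclusion

For hyperbolicity cones of bounded degree, the optimal dimension-free rate with the FW subproblems of [15] is $1/N$. For arbitrary regular cones it is $1/\sqrt N$. The difference arises because a few conjugate vectors along a line determine the gradients of eigenvalues that the oracle does not report.

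The dependence on the degree remains open between $\sqrt d$ and $d^{5/2}$. We also do not know whether the rate $1/N$ survives when the oracle is inexact, or whether it extends to non-hyperbolic cones whose boundary has bounded algebraic degree. We have not tested the methods numerically.

## Appendix A. Omitted proofs

### A.1 Proof of Lemma 4.2

Near $a$, the roots $\omega_1(z),\dots,\omega_{d_i}(z)$ of $t\mapsto p_i(z-te)$ are distinct and analytic. For a nonempty proper subset $S$ of the indices, let

$$Q_S(z,t)=\prod_{j\in S}(t-\omega_j(z)).$$

Expand the coefficients of $Q_S(a+v,\cdot)$ as series of homogeneous polynomials in $v$. Let $\mathcal V_S$ be the common zero set of all the terms of degree greater than $d_i$.

We claim that $\mathcal V_S\ne\mathbb R^m$. Otherwise $Q_S$ agrees near $a$ with a polynomial in $(z,t)$ that is monic in $t$. The remainder of $p_i(z-te)$ on division by this polynomial vanishes for $z$ near $a$, and hence identically. So $p_i(z-te)$ is reducible. But it is obtained from $p_i$ by the invertible substitution $(z,t)\mapsto(z-te,t)$, a contradiction. Thus each $\mathcal V_S$ has measure zero.

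Now suppose that $H$ is reducible for $z=a+v$. Its leading coefficient in $t$ is constant, so it has a factor that is monic in $t$, with $t$-degree between $1$ and $d_i-1$. By continuity, this factor equals $Q_S(a+\tau v,t)$ for one fixed $S$ and all small $\tau$. Its degree in $\tau$ is at most $d_i$, so $v\in\mathcal V_S$. ∎

### A.2 Proof of Lemma 4.4

After translating and scaling, we may assume that the ball is $\mathbb B$. Suppose that the lemma fails. Then there are polynomials $P_l$ of degree at most $d^2$, with unit coefficient vectors, such that

$$\Pr[\operatorname{dist}(u,P_l^{-1}(0))<1/l]>\zeta.$$

Pass to a subsequence converging to some $P\ne0$. The convergence is locally uniform. So if $P(u)\ne0$, then $\operatorname{dist}(u,P_l^{-1}(0))\ge1/l$ for all large $l$. This covers almost every $u$, and dominated convergence shows that the probabilities tend to zero, a contradiction. ∎

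### A.3 Proof of Lemma 5.3

We may assume that the procedure makes exactly $j$ queries $a_1,\dots,a_j$. Put $a_{j+1}=z$. We define unit vectors $g_1,\dots,g_{j+1}$ recursively, while giving the procedure extra information.

Before $a_t$ is chosen, reveal the vectors $W^lg_i$ for $0\le i,l<t$, and let $S_t$ be their span. Choose, by a fixed rule, a unit vector $g_t\perp S_t$ with $a_t\in S_t+\mathbb Rg_t$. The vectors revealed at the next stage determine $Wa_t$. At the end,

$$z=\sum_{i=0}^{j+1}P_i(W)g_i$$

for some polynomials $P_i$ of degree at most $j$.

Conditionally on the vectors revealed before $a_t$, the law of $W$ is invariant under conjugation by the orthogonal maps that fix $S_t$ pointwise. This holds for $t=1$ by construction. For the inductive step, the newly revealed vectors are equivariant functions of $W$ under the group fixing $S_t+\mathbb Rg_t$. Conditioning on them therefore preserves invariance under the subgroup that also fixes them.

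The matrix $J$ is tridiagonal with nonzero off-diagonal entries. So it has $\ell$ distinct eigenvalues $\omega$, and its eigenvectors have nonzero first coordinates. The corresponding spectral projectors $\Pi_\omega$ of $W$ have rank $M$, and $\pi_\omega:=\|\Pi_\omega g_0\|^2$ is a positive constant independent of $M$.

By the invariance, the conditional law of $\langle g_t,\Pi_\omega g_i\rangle$, for $i\le t$, is unchanged if we replace $g_t$ by a uniform unit vector in $S_t^\perp$ that is independent of $W$. Since $\dim S_t\le\ell^2$, Chebyshev's inequality shows that, as $M\to\infty$,

$$\langle g_t,\Pi_\omega g_i\rangle\to0\quad(i<t),\qquad \langle g_t,\Pi_\omega g_t\rangle\to1/\ell$$

in probability, uniformly over all procedures. Hence, with probability $1-\varepsilon_M$ for some $\varepsilon_M\to0$, the Gram matrix of $\Pi_\omega g_0,\dots,\Pi_\omega g_{j+1}$ dominates $\frac12\operatorname{diag}(\pi_\omega,1/\ell,\dots,1/\ell)$ for every $\omega$. On this event,

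$$\|z-(\mathrm{Id}+\beta W)^{-1}g_0\|^2\ge\frac12\sum_\omega\pi_\omega\Big(P_0(\omega)-\frac1{1+\beta\omega}\Big)^2=\frac12\|P_0(J)\mathbf e_1-v\|^2.$$

The vector $P_0(J)\mathbf e_1$ is supported on the first $j+1=\ell/2$ coordinates. By Lemma 5.2, the right-hand side is at least $\frac12\cdot\frac\ell2\cdot\frac1{9\ell^2}=\frac1{36\ell}$. ∎
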